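# Tight Rates for Dual-Based Constrained Alignment with Convex Token-Level Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-based constrained alignment trains a large language model (LLM) by maximizing a Lagrangian. Zhang et al. (2025) bound the resulting reward and constraint errors by $O(\sqrt\nu)$ and the duality gap by $O(\nu)$, where $\nu$ is the parametrization gap. We determine how far these rates can be improved for autoregressive softmax models whose token-level logits range over a convex set, as with a linear head or a logit ensemble. For responses of $H$ tokens and logits bounded by $B$, the worst-case errors are $\min\{\sqrt\nu,\ \nu B^{1/2}H^{1/4}\}$ and the worst-case duality gap is the square of this quantity, up to logarithmic factors. Thus both exponents of $\nu$ double for short responses, with no change to the algorithm, and neither rate can be improved for long responses. The upper bounds follow from an inequality that makes total variation linear in the KL divergence at stationary points. The lower bounds hold on an instance with one constraint and a well-conditioned dual function, for Lagrangian maximizers at every multiplier.

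## 1 Introduction

An aligned LLM usually has to meet several requirements at once. Constrained alignment maximizes one KL-regularized reward and imposes the other requirements as constraints [3]. Dual-based methods reduce this problem to ordinary fine-tuning on a Lagrangian. The *one-shot* scheme [2] takes its multiplier from the dual problem over all policies. The *multi-shot* scheme [1] alternates fine-tuning with dual descent, and so solves the dual problem of the parametrized model.

Zhang et al. [1] analyze both schemes when the model approximates every policy to accuracy $\nu$. Building on constrained learning theory [4, 5], they prove errors of order $\sqrt\nu$ and a duality gap of order $\nu$. To our knowledge, these remain the best published rates for the two schemes. Later guarantees change the algorithm, using augmented Lagrangians [6, 8] or optimistic updates [7]. Rahimi et al. [9] give an example in which primal recovery fails for a kernel class.

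The analysis of [1] treats the model as an arbitrary set of policies. An LLM has more structure: it samples tokens one at a time from a softmax. In the linear softmax model used in alignment theory (see, e.g., [10]), the logits form a convex set, although the policies do not and the Lagrangian is not concave. We therefore ask:

> *What are the true rates of dual-based alignment for **autoregressive models with convex logits**?*

We answer this question up to logarithmic factors. In the table, the reward scale, the regularization, the number of constraints, the multipliers and the dual curvature are held fixed.

| Quantity | Zhang et al. [1] | Worst case with convex logits |
|---|---|---|
| Reward and utility gaps, either scheme | $O(\sqrt\nu)$ | $\tilde\Theta(\min\{\sqrt\nu,\ \nu B^{1/2}H^{1/4}\})$ |
| Duality gap | $O(\nu)$ | $\tilde\Theta(\min\{\nu,\ \nu^2BH^{1/2}\})$ |

**Contribution.**

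- We show that, at every stationary point of the Lagrangian, the $\ell_1$ distance to the ideal policy is $\tilde O(B^{1/2}H^{1/4}(\mathrm{KL}+\nu))$. The bound does not depend on the vocabulary size, the number of parameters, or the smallest reference probability.
- We deduce the upper bounds in the table. They concern a single model trained on the ordinary Lagrangian. The one-shot bound extends to finite logit ensembles of any architecture.
- We construct an instance that matches both rows whenever $H\ge2$, $B\gtrsim\log(1/\nu)$ and $B\sqrt H\gtrsim\log^3(1/\nu)$. For long responses, it shows that the rates of [1] are tight up to constants, even for a linear head.

Several of our tools come from elsewhere. Gaining an order of accuracy from first-order optimality is the idea of the Aubin–Nitsche argument [11], and it also appears in Gaussian variational inference [12]. Scherrer and Geist [13] study local optima over convex sets of policies. Our martingale estimates adapt Neyman's entropy bound on variation [14] and a classical Fefferman-type stopping argument [15]. We prove the versions we need.

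## 2 Preliminaries

Section 2.1 recalls the problem of [1], and Section 2.2 describes the model class.

### 2.1 Constrained alignment problem

Prompts $x\sim\mathcal D$ come from a finite set. A response $y$ consists of $H$ tokens from a finite vocabulary, with shorter responses padded. Let $\Pi$ be the set of policies supported within the support of a reference policy $\pi_{\rm ref}$. Given a reward $r$, utilities $g_1,\dots,g_m$ and thresholds $b_i$, put $h_i=g_i-\mathbb E_{y\sim\pi_{\rm ref}}g_i-b_i$. Assume $|r|,|h_i|\le M$. For $\beta>0$, define

$$J(\pi)=\mathbb E_x\big[\mathbb E_{y\sim\pi}r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\big],\qquad u(\pi)=\mathbb E_x\mathbb E_{y\sim\pi}h,\qquad L(\pi,\lambda)=J(\pi)+\lambda^\top u(\pi).$$

The problem is to maximize $J$ subject to $u\ge0$. Over $\Pi$, its value is $P^\star$ and its solution is $\pi^\star$.

The dual function $D(\lambda)=\max_{\pi\in\Pi}L(\pi,\lambda)$ is attained at $\pi^\star(\lambda)\propto\pi_{\rm ref}\,e^{(r+\lambda^\top h)/\beta}$. It has gradient $u(\pi^\star(\lambda))$ and is $L_D$-smooth on $\mathbb R^m$, with $L_D\le mM^2/\beta$. Direct substitution gives

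$$D(\lambda)-L(\pi,\lambda)=\beta\Delta_\lambda(\pi),\qquad\text{where }\ \Delta_\lambda(\pi):=\mathbb E_x\,\mathrm{KL}(\pi\|\pi^\star(\lambda)).\tag{1}$$

**Assumption 1 (Strict feasibility).** Some $\pi\in\Pi$ has $u_i(\pi)>0$ for every $i$.

By convex duality, $D$ then has a minimizer $\lambda^\star$ over $\lambda\ge0$, with $D(\lambda^\star)=P^\star$ and $\pi^\star(\lambda^\star)=\pi^\star$.

### 2.2 Token-level parametrization

Write $s_t=(x,y_{<t})$. A logit function $f$ defines the policy

$$\pi_f(y|x)=\prod_{t=1}^H\pi_f(y_t|s_t),\qquad \pi_f(\cdot|s)\propto\pi_{\rm ref}(\cdot|s)\,e^{f(s,\cdot)}.$$

**Assumption 2 (Convex logits).** The logits range over a compact convex set $\mathcal F$, and $|f|\le B$ on $\mathcal F$ for some $B\ge1$.

This covers a linear head on frozen features and linearized fine-tuning, with weights in a compact convex set. It also covers the logit mixtures of any compact family of models.

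The next assumption is Assumption 3 of [1].

**Assumption 3 (Parametrization gap).** Let $0<\nu\le1$. For every $\pi\in\Pi$ there is $f\in\mathcal F$ such that, at every prompt,

$$\|\pi_f-\pi\|_1\le\nu\qquad\text{and}\qquad|\mathrm{KL}(\pi_f\|\pi_{\rm ref})-\mathrm{KL}(\pi\|\pi_{\rm ref})|\le\nu.$$

Let $P^\star_{\rm p}$ be the constrained optimal value over $\mathcal F$. Let $D_{\rm p}(\lambda)=\max_{f\in\mathcal F}L(\pi_f,\lambda)$, and let $\pi^\star_{\rm p}(\lambda)$ be any policy attaining this maximum. Let $\lambda^\star_{\rm p}$ minimize $D_{\rm p}$ over $\lambda\ge0$, with value $D^\star_{\rm p}$.

The one-shot policy is $\pi^\star_{\rm p}(\lambda^\star)$, and the multi-shot policy is $\pi^\star_{\rm p}(\lambda^\star_{\rm p})$. As in [1], we measure them by

$$\text{R-OPT}(\pi)=|J(\pi)-J(\pi^\star)|,\qquad\text{U-OPT}(\pi)=\|u(\pi)-u(\pi^\star)\|_\infty.$$

Replacing a policy by its approximant changes $L(\cdot,\lambda)$ by at most $\delta(\lambda):=(M+\beta+M\|\lambda\|_1)\nu$. This gives Lemma 3 of [1]:

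$$\beta\Delta_\lambda(\pi^\star_{\rm p}(\lambda))=D(\lambda)-D_{\rm p}(\lambda)\le\delta(\lambda).\tag{2}$$

## 3 Optimality Analysis

Section 3.1 states the main inequality. Section 3.2 applies it to the duality gap, and Section 3.3 to the objective and constraints.

### 3.1 Optimality of stationary points

Pinsker's inequality turns (2) into an $\ell_1$ error of order $\sqrt\nu$. We remove the square root by using stationarity. Call $f\in\mathcal F$ *$\epsilon_{\rm st}$-stationary at $\lambda$* if

$$\langle\nabla_f\Delta_\lambda(\pi_f),\,f'-f\rangle\ge-\epsilon_{\rm st}\qquad\text{for all }f'\in\mathcal F.$$

Every local maximizer of the Lagrangian is $0$-stationary. Put

$$K=B^{1/2}H^{1/4},\qquad\Phi=4BH+\frac{2M(1+\|\lambda\|_1)}\beta,\qquad\Lambda=\log\frac{2\Phi}\nu.$$

**Theorem 1 (Linear Pinsker inequality).** Let Assumptions 2 and 3 hold. There is an absolute constant $C$ such that every $f$ that is $\epsilon_{\rm st}$-stationary at $\lambda$ satisfies

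$$\mathbb E_x\|\pi_f-\pi^\star(\lambda)\|_1\le C\Lambda^3K\big(\Delta_\lambda(\pi_f)+\nu\big)+C\Lambda\,\epsilon_{\rm st}.$$

The proof is in Appendix A.1. The factor $K$ has the following informal explanation. If a divergence $\Delta$ comes from relative errors of size $\theta$, the $\ell_1$ error is about $\Delta/\theta$. Some policy in the class corrects these errors, except on responses of mass $\nu$.

As the logits move toward that policy, the log-probabilities of the exceptional responses change at a rate of order up to $B\sqrt H$, because the rate is a martingale with $H$ bounded increments. These responses can cancel a first-order gain of $\nu\theta B\sqrt H$. When $\Delta\approx\nu$, the two quantities balance at $\theta=1/K$.

Our remaining upper bounds are stated in terms of

$$\tau(\lambda):=4CM\Lambda^3K\,\delta(\lambda)/\beta=\tilde O(\nu B^{1/2}H^{1/4}).$$

### 3.2 Optimality of the dual value

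We use local strong convexity, as in Assumption 5 of [1]. Unmarked norms are Euclidean.

**Assumption 4 (Strong convexity of dual function).** The function $D$ is $\mu$-strongly convex on $\mathcal N=\{\lambda\ge0:\|\lambda-\lambda^\star\|\le\epsilon_D\}$, and $\lambda^\star_{\rm p}\in\mathcal N$.

Put $\bar\delta=\max_{\mathcal N}\delta$ and $\bar\tau=\sqrt m\,\max_{\mathcal N}\tau$.

**Lemma 1 (Dual gap).** Under Assumptions 1–4, $\|\lambda^\star_{\rm p}-\lambda^\star\|\le\bar\tau/\mu$.

**Theorem 2 (Duality gap).** Let Assumptions 1–4 hold, and suppose $2\bar\tau/\mu\le\min\{\epsilon_D,(\bar\delta/L_D)^{1/2}\}$. Then the problem over $\mathcal F$ is feasible, and

$$0\le D^\star_{\rm p}-P^\star_{\rm p}\le6\bar\tau^2/\mu.$$

See Appendices A.2 and A.3 for the proofs. The bound is $\tilde O(\nu^2B\sqrt H)$. The smallness condition holds when $\nu K^2\Lambda^6$ is below a constant. Up to logarithms, this is the whole range in which the bound improves on the $O(\nu)$ bound of [1, Theorem 1].

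### 3.3 Optimality of objective and constraint functions

**Theorem 3 (Multi-shot scheme).** Under Assumptions 1–4, every multi-shot policy satisfies

$$\text{U-OPT}\le(1+L_D/\mu)\,\bar\tau,\qquad\text{R-OPT}\le2\|\lambda^\star_{\rm p}\|\,\bar\tau+\bar\delta.$$

**Theorem 4 (One-shot scheme).** Under Assumptions 1–3, every one-shot policy satisfies

$$\text{U-OPT}\le\tau(\lambda^\star),\qquad\text{R-OPT}\le\|\lambda^\star\|_1\tau(\lambda^\star)+\delta(\lambda^\star).$$

Both are proved in Appendix A.4. Taking the smaller of Theorems 2–4 and the bounds of [1] gives the upper bounds in the table. Since Theorem 1 tolerates approximate stationarity, it also applies to some non-convex classes.

**Corollary 1 (Finite ensembles).** Let Assumption 1 hold. Let $\mathcal F_0$ be any compact set of logits that is bounded by $B\ge1$ and satisfies Assumption 3. Let $\mathcal F_n$ consist of the averages of $n$ members of $\mathcal F_0$, with repetition allowed. If $n\ge6B^2H\Phi/\nu$, then every maximizer of $L(\pi_f,\lambda^\star)$ over $\mathcal F_n$ satisfies the bounds of Theorem 4.

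The proof is in Appendix A.5.

## 4 Matching Lower Bounds

We build the instance in Section 4.1 and state its properties in Section 4.2.

### 4.1 Instance setup

Let $\nu$ be small and put $\ell=10\log(1/\nu)$. Assume

$$H\ge2,\qquad B\ge4\ell,\qquad B\sqrt H\ge100\,\ell^3.\tag{3}$$

If $H>\nu^{-3}$, we use only $\lfloor\nu^{-3}\rfloor$ tokens and pad the rest. For small $\nu$, this preserves (3) and leaves the bound in Theorem 5 unchanged. So we assume $H\le\nu^{-3}$. Set

$$N=H-1,\qquad\omega=\frac\nu{200},\qquad n=\Big\lfloor\min\Big\{\frac{B\sqrt N}{32\ell^2},\frac1{2\omega}\Big\}\Big\rfloor,\qquad a=n\omega\le\frac12,$$

$$\varepsilon=\frac{10^{-3}}{\sqrt n},\qquad\kappa=\frac{a(1-a)\varepsilon^2}8,\qquad\zeta=10\kappa.$$

By (3), $n\ge\ell+4$.

**Prompts and responses.** A *bit with coordinate $w$* is a token $y\in\{\pm1\}$ drawn with probability proportional to $e^{wy}$. There are five prompts.

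- The *free prompt* has probability $p_0=\frac12-2\zeta$. Its response is one bit with coordinate $v_0$.
- Two *switch prompts* have probability $\zeta$ each. Their responses are single bits with coordinates $v_+$ and $v_-$.
- Two *floor prompts*, labeled $+$ and $-$, have probability $\frac14$ each and have separate coordinates. The first token $j\in\{0,\dots,n\}$ has weight $1-a$ for $j=0$ and weight $\omega e^{z_j}$ for $j\ge1$. Token $0$ ends the response. Each *cell* $j\ge1$ is followed by a *tail* of $N$ bits, with a coordinate $w_j(s)$ at every tail prefix $s$.

Let $\pi^\circ$ be the policy with all coordinates zero. The reference policy has every $z_j=1$ and all other coordinates zero.

**Reward and constraint.** Take $m=1$, $\beta=1$ and $b=0$. The utility $g$ equals the bit on the free prompt, $\pm\mathbf 1\{j\ne0\}$ on floor prompt $\pm$, and $0$ on the switch prompts. The reward is $r=-g-\mathbf 1\{j\ne0\}$ on the floor prompts and $r=-g$ elsewhere.

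**Model class.** Let $U$ be the uniform law on tails. For tail coordinates $w$, define

$$d(w)=\min\Big\{\mathbb E_U\Big[\gamma\cdot\frac1{\sqrt N}\sum_{t=1}^Nw(s_t)\Big]:\ 0\le\gamma\le2,\ \ \mathbb E_U\gamma=1\Big\},$$

where $\gamma$ ranges over functions of the tail. This is a conditional value at risk [16], and it is concave and piecewise linear in $w$. On floor prompt $\pm$, put

$$W_\pm=\frac1n\sum_{j=1}^n\Big(z_j+\frac{d(w_j)}{8\ell}\Big),\qquad S_\pm=\min\Big\{\frac{W_\pm}\varepsilon,\ \frac{v_\pm}\ell+2W_\pm\Big\}.$$

The class consists of all coordinate vectors with entries in $[-B/2,B/2]$ that satisfy

$$S_++S_-\ge1.\tag{4}$$

The logits relative to $\pi_{\rm ref}$ are affine in the coordinates and bounded by $B/2+1\le B$. Hence $\mathcal F$ is a polytope satisfying Assumption 2. It is a linear head with one-hot features, and it contains the reference policy.

Constraint (4) costs little in $\ell_1$ distance, because emptying one light cell and maximally biasing its tail makes $W_\pm$ large. In KL divergence, however, it is cheaper to inflate all $n$ cells by a factor of about $1+\varepsilon$, which moves mass of order $\nu\sqrt n$. The switch prompts force this inflation onto one floor prompt, so the two errors cannot cancel.

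### 4.2 Lower bound result

**Theorem 5 (Lower bounds).** There are absolute constants $c,\nu_0>0$ with the following property. Let $\nu\le\nu_0$, let (3) hold, and put

$$\tau_0=c\,\min\big\{\sqrt\nu,\ \nu B^{1/2}H^{1/4}/\ell\big\}.$$

The instance above satisfies Assumptions 1–4 and the strict feasibility assumptions of [1]. It has $M=2$, $\lambda^\star=\lambda^\star_{\rm p}=1$, and $\frac1{10}\le D''\le1$ on $[0,2]$. Moreover:

1. Every one-shot or multi-shot policy has $\text{U-OPT}\ge\tau_0$ and $\text{R-OPT}\ge\tau_0$.
2. For every $\lambda\ge0$, every Lagrangian maximizer has $u\le-\tau_0$ or $J\le P^\star-\tau_0$.
3. The duality gap satisfies $D^\star_{\rm p}-P^\star_{\rm p}\ge\tau_0^2$.

The proof is in Appendix B. Theorem 5 matches Theorems 2–4 in $\nu$, $B$ and $H$ simultaneously, up to logarithms. By part 2, no step size, warm start or number of dual iterations avoids the loss. Once $B\sqrt H\ge\ell^2/\nu$, we have $\tau_0=c\sqrt\nu$, so the rates of [1] are attained up to constants.

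## 5 Conclusion

For autoregressive models with convex logits, the accuracy of dual-based alignment depends on the response length. When the logit range is logarithmic in $1/\nu$, the worst-case error is $\tilde\Theta(\nu H^{1/4})$ and the worst-case duality gap is $\tilde\Theta(\nu^2\sqrt H)$. Both saturate at the rates of Zhang et al. when $H$ reaches about $\nu^{-2}$.

**Limitations:** Logarithmic factors separate the upper and lower bounds, and the lower bound requires (3). Assumption 3, inherited from [1], demands a very expressive class. The upper bounds do not cover full fine-tuning of a single transformer. The hard class is purpose-built, and all results concern population objectives.

**Broader impacts:** The upper bounds sharpen the guarantees available for constraints such as safety. The lower bound shows that solving the dual problem exactly does not remove the need to check constraints on the trained model.

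---

# Supplementary Materials

## A Proofs in Section 3

### A.1 Proof of Theorem 1

Write $\Delta=\Delta_\lambda(\pi_f)$ and $\sigma=K^2\Lambda^{3/2}$, and note that $\Lambda>2$. If $\nu\sigma>1$, Pinsker's inequality bounds the left-hand side by

$$\sqrt{2\Delta}\le\sqrt\sigma\,\Delta+1/\sqrt\sigma\le\sqrt\sigma\,(\Delta+\nu),$$

which suffices. So assume $\nu\sigma\le1$, and put $\theta=1/K$. Then $\nu\le\theta\le1$ and $\log(1+\Phi/\theta)\le\Lambda$.

Fix a prompt. Let $q$ and $\pi$ be the response laws of $\pi_f$ and $\pi^\star(\lambda)$, which have the same support. Unmarked expectations are under $q$. For a function $\xi$ of the response, write $\xi_t=\mathbb E[\xi\mid y_{\le t}]$ for $0\le t\le H$. Define

$$\phi=\log(q/\pi),\qquad k=\mathbb E\phi,\qquad\psi=\phi-k,\qquad z=\mathbb E|\psi|,$$

$$A_t=\mathbb E\big[|\psi|\bigm|y_{\le t}\big],\qquad A^*=\max_tA_t,\qquad G=\mathbb E(A^*-\theta)_+.$$

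Each token changes $\log(q/\pi_{\rm ref})$ by at most $2B$. So $\phi$ has oscillation at most $\Phi$, and $|\psi|\le A^*\le\Phi$.

For a law $p$ with the same support, put

$$\Gamma(p)=\sum_{t=1}^H\mathbb E\Big[(\psi_t-\psi_{t-1})\log\frac{p(y_t|s_t)}{q(y_t|s_t)}\Big].$$

Let $f'\in\mathcal F$ and $d_t=(f'-f)(s_t,y_t)$. The derivative of $\mathrm{KL}(q\|\pi)$ in the direction $f'-f$ is

$$\mathbb E\Big[\phi\sum_t\big(d_t-\mathbb E[d_t|s_t]\big)\Big]=\sum_t\mathbb E[(\psi_t-\psi_{t-1})d_t].$$

The difference between $d_t$ and $\log(\pi_{f'}(y_t|s_t)/q(y_t|s_t))$ depends only on $s_t$. Stationarity therefore gives

$$\mathbb E_x\,\Gamma(\pi_{f'})\ge-\epsilon_{\rm st}\qquad\text{for all }f'\in\mathcal F.\tag{5}$$

**Lemma 2 (Tails).** We have $\|q-\pi\|_1\le z+2k$, $\ \mathbb EA^*\le\nu+\Lambda z$, and $G\le96\Lambda Kk$.

*Proof.* First,

$$\|q-\pi\|_1=2\,\mathbb E(1-e^{-\phi})_+\le2\,\mathbb E\phi_+\le z+2k.$$

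Doob's inequality gives $v\,q(A^*>v)\le\mathbb E[|\psi|\mathbf 1\{A^*>v\}]\le z$ for $v>0$. Integrating $q(A^*>v)$ over $[0,\nu]$ and $[\nu,\Phi]$ proves the second claim.

Let $\chi(v)=\min\{v^2,|v|\}$. Since $v+e^{-v}-1\ge\chi(v)/3$ and $\mathbb Ee^{-\phi}=1$, we have $\mathbb E\chi(\phi)\le3k$. Also $\chi(v+v')\le4\chi(v)+4\chi(v')$, so $\mathbb E\chi(\psi)\le16k$. Splitting Doob's bound at $|\psi|=v/2$ yields

$$q(A^*>v)\le\frac2v\,\mathbb E\big[|\psi|\mathbf 1\{|\psi|>v/2\}\big]\le\frac{32k}v\Big(1+\frac2v\Big).$$

Integration over $[\theta,\Phi]$ gives $G\le32k(\Lambda+2K)\le96\Lambda Kk$. ∎

We now choose the policy to which Assumption 3 will be applied. With $\epsilon=1/(12\Lambda)$, set

$$\alpha=1-\epsilon\,\mathrm{sgn}\,\psi,\qquad\gamma=\max\{1,A^*/\theta\},\qquad\rho=\alpha+\gamma,\qquad\pi'=q\rho/\mathbb E\rho.$$

The term $\alpha$ moves against the error $\psi$. The term $\gamma$ adds weight where the error is large, which forces any approximant of $\pi'$ to be accurate there. Note that $\theta\,\mathbb E(\gamma-1)=G$ and $\log\gamma\le\Lambda$.

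**Lemma 3 (Descent).** We have $\Gamma(\pi')\le-z/(72\Lambda)+\nu+4\Lambda G$.

*Proof.* For positive $\xi$, let $c_t(\xi)=-\mathbb E[\log(\xi_t/\xi_{t-1})\mid y_{<t}]\ge0$. Since $\pi'(y_t|s_t)/q(y_t|s_t)=\rho_t/\rho_{t-1}$ and $\mathbb E\psi=0$,

$$\Gamma(\pi')=\mathbb E[\psi\log\rho]+\sum_t\mathbb E[\psi_{t-1}c_t(\rho)].\tag{6}$$

For the first term, we have $\mathbb E[\psi\log(\alpha+1)]\le-\epsilon z/3$ and $0\le\log\rho-\log(\alpha+1)\le\log\gamma$. Moreover, $|\psi|\log\gamma\le\theta\gamma\log\gamma\le\theta(\gamma-1)(\Lambda+1)$. Hence

$$\mathbb E[\psi\log\rho]\le-\epsilon z/3+(\Lambda+1)G.\tag{7}$$

For the second term, $\rho_t/\rho_{t-1}$ is a convex combination of $\alpha_t/\alpha_{t-1}$ and $\gamma_t/\gamma_{t-1}$, with weights determined by $y_{<t}$. Thus $c_t(\rho)\le c_t(\alpha)+c_t(\gamma)$.

Let $T_v$ be the first $t\ge0$ with $A_t>v$, or $\infty$ if there is none. Then $\psi_{t-1}\le A_{t-1}\le\int_0^\infty\mathbf 1\{T_v<t\}\,dv$. For $\xi\in\{\alpha,\gamma\}$, it follows that

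$$\sum_t\mathbb E[A_{t-1}c_t(\xi)]\le\int_0^\infty\mathbb E\sum_{t>T_v}c_t(\xi)\,dv.\tag{8}$$

For a stopping time $T$, telescoping gives, on $\{T\le H\}$,

$$\mathbb E\Big[\sum_{t>T}c_t(\xi)\Bigm|y_{\le T}\Big]=\log\xi_T-\mathbb E[\log\xi\mid y_{\le T}].$$

For $\xi=\alpha$, this is at most $2\epsilon^2$ by Taylor's theorem, since $\alpha\ge1/2$ and its conditional variance is at most $\epsilon^2$. So (8) is at most $2\epsilon^2\,\mathbb EA^*\le2\epsilon^2(\nu+\Lambda z)$.

For $\xi=\gamma$, it is at most $\Lambda$, so the levels $v>\theta$ contribute at most $\Lambda G$ to (8). The levels $v\le\theta$ contribute at most $\theta\,\mathbb E\sum_tc_t(\gamma)\le\theta\log\mathbb E\gamma\le G$.

Substitute these bounds and (7) into (6), and use $-\epsilon/3+2\epsilon^2\Lambda=-1/(72\Lambda)$. ∎

**Lemma 4 (Stability).** If $p=\pi_{f'}(\cdot|x)$ for some $f'\in\mathcal F$ and $\|p-\pi'\|_1\le\nu$, then

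$$|\Gamma(p)-\Gamma(\pi')|\le70\,\nu\sigma\,(3\theta+G).$$

*Proof.* We first show that every stopping time $T\ge1$ satisfies

$$\mathbb E\sum_{t\ge T}|\psi_t-\psi_{t-1}|\le7\sqrt{H\Lambda}\,(3\theta+G)\,\pi'(T\le H).\tag{9}$$

Let $\xi$ be $\theta+\psi_+$ or $\theta+\psi_-$, where $\psi_\pm$ are the positive and negative parts of $\psi$. Let $Q=q\xi/\mathbb E\xi$. On $\{T\le H\}$, a change of measure gives

$$\mathbb E\Big[\sum_{t>T}|\xi_t-\xi_{t-1}|\Bigm|y_{\le T}\Big]=\xi_T\,\mathbb E_Q\Big[\sum_{t>T}\|Q(\cdot|s_t)-q(\cdot|s_t)\|_1\Bigm|y_{\le T}\Big]\le\xi_T\sqrt{2H\Lambda}.$$

As in [14], the inequality combines Pinsker's inequality, Cauchy–Schwarz and the chain rule. The conditional divergence of $Q$ from $q$ is at most $\Lambda$, because $\xi/\xi_T\le1+\Phi/\theta$.

The two choices of $\xi$ have difference $\psi$, and their values $\xi_T$ sum to $2\theta+A_T\le3\theta\rho$. The term $t=T$ in (9) is at most $2A^*\le2\theta\rho$. So the left-hand side of (9) is at most

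$$(2+3\sqrt{2H\Lambda})\,\theta\,\mathbb E[\rho\,\mathbf 1\{T\le H\}].$$

Since $\theta\,\mathbb E\rho\le3\theta+G$, this proves (9).

Now let $Z_t=p(y_{\le t})/\pi'(y_{\le t})$ and $e_t=\log(Z_t/Z_{t-1})$. The token log-ratios of $p$ to $q$ are at most $4B$ in absolute value. Those of $\pi'$ to $q$ are at most $\Lambda$, because $\frac32\le\rho\le\frac32+\Phi/\theta$. Hence $|e_t|\le B':=4B+\Lambda$.

Let $T'_v$ be the first $t$ with $|e_t|>v$. If $T'_v\le H$, then some $t$ has $|\log Z_t|>v/2$, and so $|Z_t-1|\ge v/(2+v)$. Under $\pi'$, the process $Z$ is a martingale with $\mathbb E_{\pi'}|Z_H-1|\le\nu$. Doob's inequality gives $\pi'(T'_v\le H)\le\nu(1+2/v)$. Since $\log(B'/\nu)\le2\Lambda$,

$$\int_0^{B'}\pi'(T'_v\le H)\,dv\le\nu\big(1+B'+2\log(B'/\nu)\big)\le10\,\nu B\Lambda.$$

Finally,

$$|\Gamma(p)-\Gamma(\pi')|\le\sum_t\mathbb E\big[|\psi_t-\psi_{t-1}|\,|e_t|\big]\le\int_0^{B'}\mathbb E\sum_{t\ge T'_v}|\psi_t-\psi_{t-1}|\,dv,$$

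and (9) completes the proof. ∎

To prove the theorem, construct $\pi'$ at every prompt. Assumption 3 supplies a single $f'$ that approximates it at all prompts. By (5), Lemmas 3 and 4, and $\nu\sigma\le1$,

$$\frac{\mathbb E_xz}{72\Lambda}\le\epsilon_{\rm st}+\nu+210\,\nu K\Lambda^{3/2}+(4\Lambda+70)\,\mathbb E_xG.$$

Lemma 2 and $\mathbb E_xk=\Delta$ now give the claim. ∎

### A.2 Proof of Lemma 1

Both $\Lambda$ and $\delta(\lambda)$ increase with $\|\lambda\|_1$, and $\nu\le\delta(\lambda)/\beta$. Theorem 1 therefore implies, for $\lambda\in\mathcal N$,

$$f\text{ is $0$-stationary at }\lambda\ \text{ and }\ \beta\Delta_\lambda(\pi_f)\le3\bar\delta\quad\Longrightarrow\quad\|u(\pi_f)-\nabla D(\lambda)\|\le\bar\tau.\tag{10}$$

We also have, for $\lambda\in\mathcal N$ and $\tilde u\in\mathbb R^m$,

$$\|\tilde u-\nabla D(\lambda)\|\le\bar\tau\ \text{ and }\ (\lambda^\star-\lambda)^\top\tilde u\ge0\quad\Longrightarrow\quad\|\lambda-\lambda^\star\|\le\bar\tau/\mu.\tag{11}$$

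Indeed, $(\lambda-\lambda^\star)^\top\nabla D(\lambda^\star)\ge0$, so strong convexity gives $\mu\|\lambda-\lambda^\star\|^2\le(\lambda-\lambda^\star)^\top(\nabla D(\lambda)-\tilde u)$.

By Danskin's theorem, $\partial D_{\rm p}(\lambda^\star_{\rm p})$ is the convex hull of the vectors $u(q)$ over multi-shot policies $q$. By optimality of $\lambda^\star_{\rm p}$, it contains a vector $\bar u\ge0$ with $(\lambda^\star_{\rm p})^\top\bar u=0$. By (2) and (10), every such $u(q)$ is within $\bar\tau$ of $\nabla D(\lambda^\star_{\rm p})$, and hence so is $\bar u$. In particular,

$$\|u(q)-\bar u\|\le2\bar\tau\qquad\text{for every multi-shot policy }q.\tag{12}$$

Applying (11) to $\lambda^\star_{\rm p}$ and $\bar u$ proves the lemma. ∎

### A.3 Proof of Theorem 2

The lower bound is weak duality. For the upper bound, let $\varrho=2\bar\tau/\mu$ and $\mathcal C=\{\lambda\ge0:\|\lambda-\lambda^\star\|\le\varrho\}\subseteq\mathcal N$. Choose $\hat f\in\mathcal F$ to maximize $\min_{\lambda\in\mathcal C}L(\pi_f,\lambda)$, and write $\hat\pi=\pi_{\hat f}$. We show that $\hat\pi$ is feasible and nearly attains $D^\star_{\rm p}$.

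**(i) Stationarity.** Let $\hat{\mathcal C}$ be the compact convex set of minimizers of $L(\hat\pi,\cdot)$ on $\mathcal C$. Danskin's theorem gives

$$\max_{f\in\mathcal F}\ \min_{\lambda\in\hat{\mathcal C}}\ \langle\nabla_fL(\hat\pi,\lambda),f-\hat f\rangle\le0.$$

The expression is affine in each of $f$ and $\lambda$. By the minimax theorem, $\hat f$ is $0$-stationary at some $\hat\lambda\in\hat{\mathcal C}$.

**(ii) Small divergence.** The approximant of $\pi^\star$ has Lagrangian at least $P^\star-\bar\delta$ throughout $\mathcal C$. Hence so does $\hat\pi$.

The function $e(\lambda)=D(\lambda)-L(\hat\pi,\lambda)$ thus satisfies $e(\lambda^\star)\le\bar\delta$. It is nonnegative and $L_D$-smooth on $\mathbb R^m$, so $\|\nabla e(\lambda^\star)\|^2\le2L_D\bar\delta$. Therefore

$$e(\hat\lambda)\le\bar\delta+\varrho\sqrt{2L_D\bar\delta}+L_D\varrho^2/2\le2\bar\delta+L_D\varrho^2\le3\bar\delta.$$

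**(iii) Feasibility.** By (1) and (10), $\|u(\hat\pi)-\nabla D(\hat\lambda)\|\le\bar\tau$. Since $\hat\lambda$ minimizes $\lambda^\top u(\hat\pi)$ on $\mathcal C$, (11) gives $\|\hat\lambda-\lambda^\star\|\le\varrho/2$.

The ball constraint in $\mathcal C$ is therefore inactive, and $\hat\lambda$ minimizes $\lambda^\top u(\hat\pi)$ over all $\lambda\ge0$. It follows that $u(\hat\pi)\ge0$ and $\hat\lambda^\top u(\hat\pi)=0$.

**(iv) Value.** For any multi-shot policy $q$,

$$P^\star_{\rm p}\ge J(\hat\pi)=\min_{\lambda\in\mathcal C}L(\hat\pi,\lambda)\ge\min_{\lambda\in\mathcal C}L(q,\lambda)=D^\star_{\rm p}+\min_{\lambda\in\mathcal C}(\lambda-\lambda^\star_{\rm p})^\top u(q).$$

On $\mathcal C$ we have $(\lambda-\lambda^\star_{\rm p})^\top\bar u\ge0$, and $\|\lambda-\lambda^\star_{\rm p}\|\le3\bar\tau/\mu$ by Lemma 1. By (12), the last minimum is at least $-6\bar\tau^2/\mu$. ∎

### A.4 Proofs of Theorems 3 and 4

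For a multi-shot policy $q$, (2), (10) and Lemma 1 give

$$\|u(q)-u(\pi^\star)\|\le\bar\tau+\|\nabla D(\lambda^\star_{\rm p})-\nabla D(\lambda^\star)\|\le(1+L_D/\mu)\bar\tau.$$

Also $J(q)=D^\star_{\rm p}-(\lambda^\star_{\rm p})^\top(u(q)-\bar u)$, and (2) implies $P^\star-\bar\delta\le D^\star_{\rm p}\le P^\star$. With (12), this proves Theorem 3.

For a one-shot policy $q$, Theorem 1 and (2) give $\text{U-OPT}(q)\le M\,\mathbb E_x\|q-\pi^\star\|_1\le\tau(\lambda^\star)$. By (1),

$$J(q)-J(\pi^\star)=-\beta\Delta_{\lambda^\star}(q)-(\lambda^\star)^\top(u(q)-u(\pi^\star)),$$

which proves Theorem 4. ∎

### A.5 Proof of Corollary 1

Let $\mathcal F=\operatorname{conv}\mathcal F_0$, and let $f=\frac1n\sum_if_i$ be a maximizer over $\mathcal F_n$. Since $\mathcal F_0\subseteq\mathcal F_n$, we have $\beta\Delta_{\lambda^\star}(\pi_f)\le\delta(\lambda^\star)$.

Consider a segment in $\mathcal F$ whose direction is bounded by $2B$. Let $S$ and $S'$ be the first two derivatives of the response log-probability along it. Then $S'\le0$ and $\mathbb ES^2=-\mathbb ES'\le4B^2H$. In the notation of Appendix A.1, the second derivative of the divergence is

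$$\mathbb E[(S^2+S')\psi]+\mathbb ES^2\le12B^2H\Phi.$$

For $f'\in\mathcal F_0$, the point $f+(f'-f_i)/n$ belongs to $\mathcal F_n$. Optimality of $f$ and Taylor's theorem give

$$\langle\nabla_f\Delta_{\lambda^\star}(\pi_f),f'-f_i\rangle\ge-6B^2H\Phi/n\ge-\nu.$$

Averaging over $i$ and taking convex combinations of $f'$ shows that $f$ is $\nu$-stationary in $\mathcal F$. Theorem 1 gives $\text{U-OPT}\le3CM\Lambda^3K\delta(\lambda^\star)/\beta\le\tau(\lambda^\star)$. The reward bound follows as in Appendix A.4. ∎

## B Proofs in Section 4

We take $\nu_0$ small enough that $\ell\ge150$. Let $\mathrm{kl}(w)$ be the divergence of a bit with coordinate $w$ from a fair bit. It increases to $\log2$ as $|w|\to\infty$, and $\mathrm{kl}(w)\ge\frac12\tanh^2w$ by Pinsker's inequality. Let $P_w$ denote the tail law with coordinates $w$.

### B.1 The tail functional

**Lemma 5.**

1. If $k=\mathrm{KL}(P_w\|U)\le1/32$, then $d(w)\le4\sqrt k$.
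2. If $\mathrm{KL}(U\|P_w)\le2\ell$ and $|w'|\le|w|$ pointwise, then $d(w')\ge-8\ell$.

*Proof.* For part 1, consider the event $\mathcal E=\{\sum_t\tanh^2w(s_t)\le8k\}$. The chain rule and Markov's inequality give $P_w(\mathcal E)\ge3/4$. Pinsker's inequality then gives $U(\mathcal E)\ge1/2$.

On $\mathcal E$, every $|\tanh w(s_t)|$ is at most $1/2$, so $|w(s_t)|\le\frac43|\tanh w(s_t)|$. Hence $\sum_tw(s_t)\le\frac43\sqrt{8kN}\le4\sqrt{kN}$. Take $\gamma=\mathbf 1_{\mathcal E}/U(\mathcal E)$ in the definition of $d$.

For part 2, we have $\mathrm{KL}(U\|P_w)=\mathbb E_U\sum_t\log\cosh w(s_t)$. If $c=\log\cosh w$, then $|w|=c+\log(1+\sqrt{1-e^{-2c}})\le c+\sqrt{2c}$. Therefore

$$\mathbb E_U\sum_t|w(s_t)|\le2\ell+2\sqrt{N\ell}\le4\ell\sqrt N.$$

The claim follows from $\gamma\le2$. ∎

### B.2 The parametrization gap

**Lemma 6.** The class satisfies Assumption 3.

*Proof.* Constraint (4) holds whenever $W_\pm\ge1$ and $v_\pm\ge-\ell$. We approximate the target at each prompt separately, subject to these conditions. Put $\eta=e^{-\ell}=\nu^{10}$.

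We use a standard continuity bound. Two laws at total variation distance $t$ are mixtures that share a component of weight $1-t$. The divergence of such a mixture from $\pi_{\rm ref}$ lies below the weighted average of its components' divergences by at most the binary entropy $h_2(t)$. In our instance, $\log(1/\pi_{\rm ref}(y|x))\le H+\ell$. So the two divergences differ by at most

$$h_2(t)+t(H+\ell).\tag{13}$$

For $t\le2H\eta\le2\nu^7$ and small $\nu$, both (13) and $2t$ are at most $\nu/2$.

On a single-bit prompt, clip the target's coordinate to $[-\ell,\ell]$. This costs at most $\eta$ in total variation, which suffices by (13).

On a floor prompt, let $P$ be the target. Call a cell *light* if $P(j)<50\omega$. We modify $P$ in three steps.

*Merge.* If there are at least two light cells, empty one into another by changing the first token and keeping the tail. The $\ell_1$ change is less than $100\omega=\nu/2$. The two cells have the same reference probabilities, so only the entropy term of the divergence changes, and by at most $100\omega\log2<\nu/2$. Call the result $P_1$. If there are fewer than two light cells, put $P_1=P$.

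*Smooth.* Let $P_2=(1-\eta)P_1+\eta\pi^\circ$. Its cell coordinates satisfy

$$z_j=\log\frac{P_2(j)(1-a)}{P_2(0)\,\omega}\in[-\ell-1,\ 2\ell]\subseteq[-B/2,B/2].$$

Moreover, $z_j\ge3$ whenever $P_1(j)\ge50\omega$. Every conditional tail law is at least $\eta\omega U\ge\eta^2U$ pointwise, so $\mathrm{KL}(U\|P_{w_j})\le2\ell$.

*Clip.* Clip all tail coordinates to $[-B/2,B/2]$. If a cell was emptied, set all its tail coordinates to $B/2$. Smoothing and clipping together cost at most $\eta+N\eta+\eta\omega\le2H\eta$ in total variation. By (13), the final law meets both requirements of Assumption 3.

It remains to check that $W\ge1$. By Lemma 5, $d(w_j)\ge-8\ell$ for every cell. If no merge occurred, all but at most one cell have $z_j\ge3$, so

$$W\ge\frac{3(n-1)-(\ell+1)}n-1=2-\frac{\ell+4}n\ge1.$$

If a merge occurred, the emptied cell has $d=B\sqrt N/2$, so

$$W\ge-(\ell+1)-1+\frac{B\sqrt N}{16\,\ell n}\ge\ell-2\ge1.\qquad∎$$

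### B.3 Near-optimal policies

Write $\Delta(f)=\mathbb E_x\mathrm{KL}(\pi_f\|\pi^\circ)$ and $\Delta^\star=\min_{\mathcal F}\Delta$. On floor prompt $\pm$, put $\xi_\pm=\log\big(\frac1n\sum_je^{z_j}\big)$. The cells there have total mass $a(\xi_\pm)$, where

$$a(\xi)=\frac{ae^\xi}{1-a+ae^\xi}.$$

By symmetry, $\mathbb E_x\mathbb E_{\pi_{\rm ref}}g=0$. Hence

$$u(\pi_f)=u_{\rm fl}(f)+p_0\tanh v_0,\qquad\text{where }\ u_{\rm fl}(f)=\tfrac14\big(a(\xi_+)-a(\xi_-)\big).\tag{14}$$

Put $\tau_1=a\varepsilon/16$.

**Lemma 7.** We have $\Delta^\star\le1.01\kappa+\zeta\log2$. Every $f\in\mathcal F$ with $\Delta(f)\le1.1\kappa+\zeta\log2$ satisfies $|u_{\rm fl}(f)|\ge\tau_1$.

*Proof.* Let $\Psi(\xi)=\frac14\mathrm{KL}(\mathrm{Ber}(a(\xi))\|\mathrm{Ber}(a))$. Then $\Psi'(\xi)=\xi a'(\xi)/4$, and $a'(\xi)$ is within a factor $e^{|\xi|}$ of $a'(0)=a\cdot(1-a)$. So $\Psi$ increases away from $0$, and

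$$0.99\,\kappa\,(\xi/\varepsilon)^2\le\Psi(\xi)\le1.01\,\kappa\,(\xi/\varepsilon)^2\qquad\text{for }|\xi|\le4\varepsilon.\tag{15}$$

For the first claim, set every $z_j=\varepsilon$ on floor prompt $+$, set $v_+=\ell$, and set all other coordinates to zero. Then $S_+=1$, $S_-=0$, and $\Delta\le\Psi(\varepsilon)+\zeta\log2$.

Now suppose $\Delta(f)\le1.1\kappa+\zeta\log2$, which is at most $9\kappa$. Data processing gives

$$\Psi(\xi_+)+\Psi(\xi_-)+\zeta\,\mathrm{kl}(v_+)+\zeta\,\mathrm{kl}(v_-)\le1.1\kappa+\zeta\log2.\tag{16}$$

In particular, $|\xi_\pm|\le4\varepsilon$ by (15).

*The tails contribute little to $W_\pm$.* On either floor prompt, the divergence from $\pi^\circ$ is at most $36\kappa\le4.5\,a\varepsilon^2=4.5\cdot10^{-6}\omega$. A cell of mass below $\omega/2$ would force a divergence of at least $\omega(1-\log2)/2$. So every cell has mass at least $\omega/2$, and the chain rule yields

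$$\sum_j\mathrm{KL}(P_{w_j}\|U)\le9n\varepsilon^2<1/32.$$

By Lemma 5 and Cauchy–Schwarz, $\frac1n\sum_jd(w_j)\le12\varepsilon$. By Jensen's inequality, $\frac1n\sum_jz_j\le\xi_\pm$. Since $\ell\ge150$,

$$W_\pm\le\xi_\pm+0.01\varepsilon\le0.005.\tag{17}$$

*One floor prompt is inflated much more than the other.* By (4) and symmetry, we may assume $S_+\ge1/2$. Then (17) gives $v_+\ge0.49\ell$, so $\mathrm{kl}(v_+)\ge\log2-0.001$. Since $\zeta=10\kappa$, (16) reduces to

$$\Psi(\xi_+)+\Psi(\xi_-)+10\kappa\,\mathrm{kl}(v_-)\le1.11\kappa.$$

Thus $\mathrm{kl}(v_-)\le0.111<\mathrm{kl}(1)$, which gives $v_-\le1$ and $S_-\le1/\ell+0.01\le0.02$. By (4), $S_+\ge0.98$, and then (17) gives $\xi_+\ge0.97\varepsilon$.

By (15), $\Psi(\xi_+)\ge0.93\kappa$. This leaves $\Psi(\xi_-)\le0.18\kappa$, so $|\xi_-|\le0.43\varepsilon$. Finally,

$$u_{\rm fl}(f)\ge\tfrac14\cdot0.99\,a'(0)\cdot0.54\,\varepsilon\ge\tau_1.\qquad∎$$

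### B.4 Proof of Theorem 5

We have $\tau_1=10^{-3}\omega\sqrt n/16$. By the definition of $n$, we can choose $c$ so that $\tau_0\le\tau_1/3$. The definitions also give $32\tau_1^2\le\kappa\le2\varepsilon\tau_1$.

**(i) The problem over $\Pi$.** By the choice of reward, $\pi^\star(\lambda)\propto\pi^\circ e^{(\lambda-1)g}$. Since $u(\pi^\circ)=0$, we obtain $\lambda^\star=1$ and $\pi^\star=\pi^\circ$.

The second derivative $D''(\lambda)$ is the average conditional variance of $g$ under $\pi^\star(\lambda)$, so it is at most $1$. On $[0,2]$, the free prompt alone contributes at least $p_0/\cosh^2(1)\ge1/10$.

The reference policy with $v_0$ changed to $1$ belongs to the class and has $u\ge1/6$, which gives Assumption 1. By (1),

$$J(\pi_f)=P^\star-u(\pi_f)-\Delta(f).\tag{18}$$

**(ii) Maximizers at $\lambda=1$.** These are the minimizers of $\Delta$. They have $v_0=0$, because $v_0$ does not appear in (4). By Lemma 7 and (14), they have $|u|\ge\tau_1$.

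Exchanging the labels $+$ and $-$ preserves $\mathcal F$ and $\Delta$, and reverses $u_{\rm fl}$. So $D_{\rm p}$ has both a positive and a negative subgradient at $1$, and $\lambda^\star_{\rm p}=1$ is its unique minimizer. This verifies Assumption 4.

The maximizers also satisfy $|u|\le\sqrt{2\Delta^\star}<1/6$, and $M\nu<1/6$. So the strictly feasible policy in (i) meets the feasibility assumptions of [1].

By (18), every maximizer has $\text{R-OPT}=|u+\Delta^\star|\ge\tau_1-9\kappa\ge\tau_1/2$. This proves part 1.

**(iii) Other multipliers.** If $q$ maximizes the Lagrangian at $\lambda$ and $q'$ does so at $1$, then $(\lambda-1)(u(q)-u(q'))\ge0$. Hence $u(q)\le-\tau_1$ for $\lambda<1$, and $u(q)\ge\tau_1$ for $\lambda>1$. Whenever $u(q)\ge\tau_1$, (18) gives $J(q)\le P^\star-\tau_1$. Together with (ii), this proves part 2.

**(iv) Duality gap.** We have $D^\star_{\rm p}=P^\star-\Delta^\star$. For every feasible $f$, (18) gives

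$$D^\star_{\rm p}-J(\pi_f)=u(\pi_f)+\big(\Delta(f)-\Delta^\star\big),$$

and both terms are nonnegative. There are three cases.

- If $u(\pi_f)\ge\tau_1/2$, the sum is at least $\tau_1/2\ge\tau_1^2/8$.
- If $\Delta(f)>1.1\kappa+\zeta\log2$, Lemma 7 shows that the sum is at least $0.09\kappa\ge\tau_1^2$.
- Otherwise, Lemma 7 and (14) give $p_0|\tanh v_0|\ge\tau_1/2$. Resetting $v_0$ to zero stays in the class, so $\Delta(f)-\Delta^\star\ge p_0\,\mathrm{kl}(v_0)\ge\tau_1^2/8$.

Therefore $D^\star_{\rm p}-P^\star_{\rm p}\ge\tau_1^2/8\ge\tau_0^2$, which proves part 3. ∎
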